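# Optimality of Linear Minimax Estimation With a Random Model Matrix: A Sharp Logarithmic Bound for Separable Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the estimation of a deterministic vector of bounded weighted norm in a complex linear model with a random, unobserved model matrix. Only the means and covariances of the matrix and the noise are known. Eldar showed that a semidefinite program yields the linear estimator with the smallest worst-case mean-squared error (MSE). We compare this estimator with *all* estimators, taking the worst case over the parameter and over all distributions with the given moments. Suppose that the covariance of the matrix is a sum of $K$ Kronecker products of positive semidefinite factors. If the matrix and the noise are uncorrelated, the largest factor that nonlinear estimation can gain is $(1+o(1))\ln K$. If they are independent, the largest factor is still of order $\ln K$. The upper bounds do not depend on the dimensions. For diagonal models with uncorrelated matrix entries, the linear estimator is exactly minimax. For general covariances, an explicit nonlinear estimator can beat it by an unbounded factor with only three parameters.

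**Index Terms**—Kronecker covariance, minimax lower bounds, nonlinear estimation, random model matrix, second-order statistics.

## I. INTRODUCTION

In communications and array processing, a deterministic vector $x$ must often be recovered from $y=Hx+w$ when only the means and covariances of the matrix $H$ and the noise $w$ are known. For $x^*Tx\le U^2$, Eldar [1, Th. 1] showed that the linear estimator with the smallest worst-case MSE solves a semidefinite program (SDP), and found it in closed form in several cases. That theorem compares linear estimators only. It leaves open how much a nonlinear estimator could gain from the same information.

This question is well studied when $H$ is available to the estimator. In diagonal Gaussian models, linear estimators are asymptotically minimax over ellipsoids [2] and lose at most a factor of 1.25 at any noise level [3]. Juditsky and Nemirovski [4], [5] proved near-optimality up to logarithmic factors for an arbitrary known $H$ and a large family of constraint sets. Pathak, Wainwright, and Xiao [6] obtained a constant factor over ellipsoids when $H$ is random but observed.

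When $H$ is not observed, the covariance of $y$ depends on $x$, and these results do not apply. The closest work is that of Bekri, Juditsky, and Nemirovski [7], who design linear and polyhedral estimators for this setting by minimizing upper bounds on their risk. Maximum-likelihood estimators and Cramér–Rao bounds for Gaussian $H$ are developed in [8]. We are not aware of an earlier lower bound that compares the SDP estimator with all estimators.

We develop such bounds in the complex model of [1], with the worst case taken over $x$ and over all distributions having the prescribed moments. Call the covariance of $H$ *separable with $K$ terms* if

$$\operatorname{Cov}(\operatorname{vec}H)=\sum_{k=1}^K S_k^{T}\otimes R_k,\qquad S_k,R_k\succeq0. \tag{1}$$

For an $n\times m$ matrix, this includes the Kronecker channel model ($K=1$), uncorrelated rows ($K=n$), uncorrelated columns ($K=m$), and channels with $K$ uncorrelated rank-one paths. By Carathéodory's theorem, a separable covariance never needs more than $m^2n^2$ terms.

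In Section III, we assume (1) and require $H$ and $w$ only to be uncorrelated, which is all that the SDP uses. We show that the SDP estimator loses at most a factor of $(1+o(1))\ln K$, and at most 8 when $K\le2$. No relation is assumed among $T$, the mean of $H$, and the covariances.

In Section IV, we require $H$ and $w$ to be independent, as in [1], and obtain a bound of the same order with a larger constant. We also prove exact minimaxity in diagonal models, which cover the closed-form white-noise estimator of [1].

In Section V, we construct models in which a nonlinear estimator gains $(1-o(1))\ln K$. Thus the first bound has the best leading constant and the second has the best order. Without (1), the gain is unbounded even for $m=3$.

Throughout, $(\cdot)^*$ is the conjugate transpose, $(\cdot)^\dagger$ is the pseudoinverse, and $\preceq$ is the semidefinite order. We write $\mathcal{CN}(\mu,C)$ for the circular Gaussian law and $\mathrm{KL}$ for relative entropy. The covariance of a zero-mean vector $e$ is $E\{ee^*\}$. As in [1], pseudocovariances are not prescribed.

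## II. MINIMAX MSE OVER ALL ESTIMATORS

### A. Problem Formulation

Let $y=Hx+w\in\mathbb C^n$, where $x$ belongs to

$$\mathcal U=\{x\in\mathbb C^m:\ \|x\|_T^2=x^*Tx\le U^2\},\qquad T\succ0,\quad U>0.$$

The noise has zero mean and covariance $C_w\succ0$. The matrix $H$ has mean $M$, and we describe its covariance by the map

$$\Phi(X)=E\{(H-M)X(H-M)^*\}.$$

Condition (1) then reads $\Phi(X)=\sum_k\operatorname{Tr}(S_kX)R_k$. We set $\Sigma(X)=C_w+\Phi(X)$.

For a measurable estimator $\delta$, let $r_{\rm ind}(\delta)$ be the supremum of $E\|\delta(y)-x\|^2$ over $x\in\mathcal U$ and over all laws with these moments under which $H$ and $w$ are independent. Define $r_{\rm unc}(\delta)$ in the same way, with independence weakened to $E\{[H-M]_{ij}\bar w_l\}=0$ for all $i,j,l$. Let $\mathcal R_{\rm ind}$ and $\mathcal R_{\rm unc}$ be the infima of these risks over $\delta$.

Under every such law, the MSE of $\delta(y)=Gy$ is $f(G,xx^*)$, where

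$$f(G,X)=\operatorname{Tr}\big((I-GM)X(I-GM)^*\big)+\operatorname{Tr}\big(G\Sigma(X)G^*\big).$$

The SDP estimator attains $\mathcal R_{\rm lin}=\min_G\max_{x\in\mathcal U}f(G,xx^*)$. Hence

$$\mathcal R_{\rm ind}\le\mathcal R_{\rm unc}\le\mathcal R_{\rm lin}.$$

In proving lower bounds, we may use less than the prescribed covariance.

*Lemma 1:* Let $x\in\mathcal U$.

1. If $e$ has zero mean and $\operatorname{Cov}(e)\preceq\Sigma(xx^*)$, then $E\|\delta(Mx+e)-x\|^2\le r_{\rm unc}(\delta)$.
2. If $e_0,e_1$ are independent and have zero mean, with $\operatorname{Cov}(e_0)\preceq C_w$ and $\operatorname{Cov}(e_1)\preceq\Phi(xx^*)$, then $E\|\delta(Mx+e_0+e_1)-x\|^2\le r_{\rm ind}(\delta)$.

*Proof:* Write $\operatorname{Cov}(\operatorname{vec}H)=\sum_l\operatorname{vec}(B_l)\operatorname{vec}(B_l)^*$ and let $B=[C_w^{1/2},B_1x,B_2x,\ldots]$, so that $BB^*=\Sigma(xx^*)$. The vector $\theta=B^\dagger e$ satisfies $B\theta=e$ almost surely and $\operatorname{Cov}(\theta)\preceq I$.

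On an independent event of probability $\epsilon$, add to $\theta$ an independent $\mathcal{CN}(0,(I-\operatorname{Cov}\theta)/\epsilon)$ vector. The result $(\omega,\xi)$ has zero mean and covariance $I$. Thus $w=C_w^{1/2}\omega$ and $H=M+\sum_l\xi_lB_l$ are uncorrelated and have the prescribed moments. Off the event, $y=Mx+e$. Therefore

$$(1-\epsilon)E\|\delta(Mx+e)-x\|^2\le r_{\rm unc}(\delta),$$

and we let $\epsilon\to0$. For part 2), apply the construction independently to $e_0$ with $C_w^{1/2}$ and to $e_1$ with $[B_1x,B_2x,\ldots]$. ∎

### B. The Least Favorable Covariance

We use the dual form of the optimality conditions in [1]. The function $f$ is convex in $G$, and affine and nondecreasing in $X$. Its maximum over $X=xx^*$, $x\in\mathcal U$, therefore equals its maximum over $X\succeq0$ with $\operatorname{Tr}(TX)=U^2$. Exchanging minimum and maximum by the minimax theorem and minimizing over $G$ gives

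$$\mathcal R_{\rm lin}=\max_{\Pi\succeq0,\ \operatorname{Tr}(T\Pi)=U^2}\operatorname{Tr}\Big(\Pi^{1/2}\big(I+\Pi^{1/2}J\Pi^{1/2}\big)^{-1}\Pi^{1/2}\Big), \tag{2}$$

where $J=M^*\Sigma(\Pi)^{-1}M$. Fix a maximizer $\Pi$ and set

$$A=\Pi^{1/2}(I+\Pi^{1/2}J\Pi^{1/2})^{-1/2}O,\qquad P=O^*(I+\Pi^{1/2}J\Pi^{1/2})^{-1}O\succ0.$$

Here the unitary matrix $O$ is chosen so that $A^*A=\operatorname{diag}(q_1,\ldots,q_m)$ with $q_1\ge\cdots\ge q_m$. Then

$$\sum_iq_i=\mathcal R_{\rm lin},\qquad P+A^*JA=I,\qquad AA^*\preceq AP^{-1}A^*=\Pi. \tag{3}$$

## III. UNCORRELATED MODEL MATRIX AND NOISE

### A. Two Lemmas

Assume (1). Terms with $\operatorname{Tr}(S_k\Pi)=0$ contribute nothing to $\Sigma(\Pi)$ and can only increase $\Phi(xx^*)$, so we omit them from all sums over $k$. We rescale the others so that $\operatorname{Tr}(S_k\Pi)=1$. With $W=\Sigma(\Pi)^{-1}MA$, define

$$M_0=C_wW,\quad M_1=\sum_kR_kW,\quad F_0=W^*C_wW,\quad F_k=W^*R_kW.$$

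By (3),

$$M_0+M_1=MA,\qquad P+F_0+\sum_kF_k=I. \tag{4}$$

When every $x^*S_kx$ is positive, let $F(x)=\sum_kF_k/(x^*S_kx)$.

*Lemma 2:* We have $M_0M_0^*\preceq C_w$. Moreover, for $N\succ0$:

1. If $N\succeq F(x)$, then $M_1N^{-1}M_1^*\preceq\Phi(xx^*)$.
2. If $N\succeq F_0+F(x)$, then $MAN^{-1}A^*M^*\preceq\Sigma(xx^*)$.

*Proof:* For $R\succeq0$ and $t>0$, the matrix $\begin{bmatrix}tR&RW\\W^*R&W^*RW/t\end{bmatrix}$ is positive semidefinite. Summing such matrices gives

$$\begin{bmatrix}C_w&M_0\\M_0^*&F_0\end{bmatrix}\succeq0,\qquad \begin{bmatrix}\Phi(xx^*)&M_1\\M_1^*&F(x)\end{bmatrix}\succeq0.$$

In the first matrix, the second matrix, and their sum, increase the lower right block to $I$, $N$, and $N$, respectively. The claims follow by taking Schur complements. ∎

We next need vectors $x$ for which $F(x)$ is small on average. We find them by Gaussian randomization, as is done for semidefinite relaxations in [9].

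*Lemma 3:* Let $z\sim\mathcal{CN}(0,\Pi)$, $\zeta_k=z^*S_kz$, and $\eta=\|z\|_T^2/U^2$. For $0<t\le1$, we have $\Pr(\zeta_k<t)\le2t$. In addition, both $E\{\zeta_k^{-1}1_{\zeta_k\ge t}\}$ and $E\{\eta\zeta_k^{-1}1_{\zeta_k\ge t}\}$ are at most $\ln(1/t)+2$.

*Proof:* After diagonalization, $\zeta_k=\sum_i\lambda_i|g_i|^2$ and $\eta=g^*T'g$. Here $g\sim\mathcal{CN}(0,I)$, the $\lambda_i\ge0$ sum to one, and $T'\succeq0$ has trace one. Each $|g_i|^2$ is exponential with mean one. For convex $\varphi\ge0$, Jensen's inequality therefore gives

$$E\varphi(\zeta_k)\le\int_0^\infty\varphi(s)e^{-s}ds.$$

The choice $\varphi(s)=(2-s/t)_+$ proves the probability bound.

Now take the convex decreasing function $\varphi$ that equals $(2t-s)/t^2$ on $[0,t]$ and $1/s$ beyond $t$. Then $E\varphi(\zeta_k)\le3/2+\ln(1/t)+1/e$, which bounds the first expectation.

In $E\{\eta\varphi(\zeta_k)\}$, the off-diagonal terms of $T'$ vanish by phase symmetry. Conditionally on the other coordinates, $\varphi(\zeta_k)$ is nonincreasing in $|g_i|^2$, so $E\{|g_i|^2\varphi(\zeta_k)\}\le E\varphi(\zeta_k)$. This bounds the second expectation. ∎

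### B. The Lower Bound

Let $\kappa_1=\kappa_2=1$. For $K\ge3$, let $\kappa_K$ be the unique root greater than one of

$$\kappa=\ln(2K\kappa)+3. \tag{5}$$

Thus $\kappa_K=\ln K+\ln\ln K+O(1)$. Write $\kappa=\kappa_K$. We first construct a random vector $x_0$ with

$$\|x_0\|_T=U,\qquad E\{1/(x_0^*S_kx_0)\}\le\kappa\quad\text{for all }k. \tag{6}$$

If $K\le2$, the set $\{(x^*S_kx)_k:\|x\|_T=U\}$ is convex by the Toeplitz–Hausdorff theorem. Since $\Pi$ is a convex combination of matrices $xx^*$ with $\|x\|_T=U$, this set contains the all-ones vector. A deterministic $x_0$ then suffices.

If $K\ge3$, let $x_0=Uz/\|z\|_T$, conditioned on $\zeta_k\ge1/(2K\kappa)$ for all $k$. By Lemma 3, this event has probability at least $1-1/\kappa$, and the expectation in (6) is at most

$$\frac{\ln(2K\kappa)+2}{1-1/\kappa}=\kappa.$$

Now put $p=\kappa^{-2/3}$ and $\lambda=\kappa+1/p$, and define

$$x=\sqrt{\kappa/\lambda}\,x_0,\qquad N=\lambda P+F_0+F(x),\qquad C=AN^{-1}A^*.$$

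By (4) and (6), $E\{N\}\preceq\lambda I$. Matrix inversion is operator convex, so $E\{N^{-1}\}\succeq I/\lambda$. We may therefore fix a realization of $x$ with $\operatorname{Tr}C\ge\mathcal R_{\rm lin}/\lambda$. By (3) and Lemma 2,

$$C\preceq\Pi/\lambda,\qquad MCM^*\preceq\Sigma(xx^*). \tag{7}$$

We choose a perturbation that, with probability $p$, turns $Mx$ into a noiseless observation of another feasible vector. Write $C/p=\sum_iu_iu_i^*$ with $u_i\ne0$, choosing the phases so that $\operatorname{Re}(x^*Tu_i)=0$. Let $s^2=\sum_i\|u_i\|_T^2$, which is at most $U^2/(p\lambda)$ by (7). Let $v$ take each of the values $\pm su_i/\|u_i\|_T$ with probability $\|u_i\|_T^2/(2s^2)$. Then $v$ has zero mean and covariance $C/p$, and

$$\|x+v\|_T^2=\|x\|_T^2+s^2\le U^2.$$

Fix $\delta$ and write $r=r_{\rm unc}(\delta)$. Apply Lemma 1 at $x$, with $e=Mv$ on an independent event of probability $p$ and $e=0$ otherwise. This is allowed by (7). Apply it also at each point $x+v$ with $e=0$. The two applications give

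$$E\|\delta(M(x+v))-x\|^2\le r/p,\qquad \|\delta(M(x+v))-x-v\|^2\le r.$$

By Minkowski's inequality, $\sqrt{\operatorname{Tr}C/p}\le\sqrt{r/p}+\sqrt r$. Hence $\mathcal R_{\rm lin}\le\lambda(1+\sqrt p)^2r$. Substituting $p$ and $\lambda$ yields

$$\mathcal R_{\rm lin}\le\big(1+\kappa_K^{1/3}\big)^3\,\mathcal R_{\rm unc}. \tag{8}$$

## IV. INDEPENDENT MODEL MATRIX AND NOISE

The perturbation in Section III makes $H$ and $w$ move together, so independence calls for a different argument. We use a Gaussian prior and bound the information that the covariance of the perturbation reveals about $x$. Treating one dyadic scale of the $q_i$ at a time would cost a second logarithm. We avoid that loss by letting $H$ select a scale at random, with all scales sharing one covariance budget.

### A. The Lower Bound

*Lemma 4:* Let $\mathbb P$ and $\mathbb Q$ be laws of a collection of random variables that includes $g$ and $V$. Suppose that under $\mathbb Q$, the law of $g$ given $V$ is circular Gaussian with covariance $\Gamma=\Gamma(V)\preceq I$. Then, for every $B\succeq0$ and every $\hat g=\hat g(V)$,

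$$E_{\mathbb P}\{(g-\hat g)^*B(g-\hat g)\}\ge E_{\mathbb P}\ln\det(I+\Gamma B)-\mathrm{KL}(\mathbb P\|\mathbb Q).$$

*Proof:* Let $\psi=(g-\hat g)^*B(g-\hat g)-\ln\det(I+\Gamma B)$. Gaussian integration gives $E_{\mathbb Q}\{e^{-\psi}\mid V\}\le1$. The claim follows from the Donsker–Varadhan inequality $E_{\mathbb P}\psi\ge-\ln E_{\mathbb Q}e^{-\psi}-\mathrm{KL}(\mathbb P\|\mathbb Q)$. ∎

We continue to assume (1) and keep the notation of Section III-A.

*1) The Prior:* Let $g\sim\mathcal{CN}(0,I)$ and $z_0\sim\mathcal{CN}(0,\Pi-AA^*)$ be independent. Put $z=z_0+Ag$ and $x=z/2$, and condition on

$$\Omega=\{\|x\|_T\le U,\ \ \zeta_k\ge1/(8K)\text{ for all }k\}.$$

Markov's inequality and Lemma 3 give $\Pr(\Omega)\ge1/2$.

Let $\ell_k$ be the least nonnegative integer with $2^{\ell_k}\zeta_k\ge1$, so that $2^{\ell_k}\le1+2/\zeta_k$. Under the conditioned law, Lemma 3 gives $\Pr(\ell_k\ge j)\le2^{3-j}$ for $j\ge1$, and

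$$E\ell_k\le4,\qquad E2^{\ell_k}\le\Lambda:=4\ln(8K)+9.$$

The matrix $N=I+\Lambda^{-1}\sum_k2^{\ell_k}F_k$ depends only on $\ell=(\ell_k)$ and satisfies

$$N\succeq I,\qquad E\{N\}\preceq2I,\qquad F(x)\preceq4\Lambda N. \tag{9}$$

*2) The Perturbations:* Let $Z$ be the inverse of the upper triangular Cholesky factor of $N$, so that $ZZ^*=N^{-1}$. Let $\mathcal J$ consist of the numbers $1,2,4,\ldots$ that do not exceed $\min(m,24K)$. Define

$$\Theta_j=\operatorname{diag}(1/j,2/j,\ldots,j/j,0,\ldots,0)\quad(j\in\mathcal J),\qquad\Theta_\infty=I.$$

Summing a geometric series in each diagonal entry shows that $\Theta_\infty+\sum_{j\in\mathcal J}\Theta_j\preceq3I$.

Given $(g,z_0)$, select each mode $j\in\mathcal J\cup\{\infty\}$ with probability $1/(3\Lambda)$, and in that mode draw $u_1\sim\mathcal{CN}(0,Z\Theta_jZ^*)$. With the remaining probability, set $u_1=0$. This is possible because there are at most $\log_2(24K)+2\le3\Lambda$ modes. The conditional covariance of $u_1$ is at most $N^{-1}/\Lambda$.

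Draw $u_0\sim\mathcal{CN}(0,I)$ independently. By (9) and Lemma 2, the vectors $e_0=M_0u_0/2$ and $e_1=M_1u_1/2$ satisfy part 2) of Lemma 1 for each value of $(g,z_0)$. By (4), the resulting observation is

$$y=\tfrac12\big(Mz_0+M_0(g+u_0)+M_1(g+u_1)\big).$$

Thus $\hat g=A^\dagger(2\delta(y)-z_0)$ is a function of $V=(z_0,g+u_0,g+u_1)$. Projecting the error onto the range of $A$ gives

$$4\|\delta(y)-x\|^2\ge L:=\sum_iq_i|\hat g_i-g_i|^2.$$

Let $\mathbb P_j$ and $E_j$ denote the joint law and the expectation in mode $j$. Averaging Lemma 1 over the prior, we obtain

$$r_{\rm ind}(\delta)\ge\frac1{12\Lambda}\Big(\sum_{j\in\mathcal J}E_jL+E_\infty L\Big). \tag{10}$$

*3) The Finite Modes:* Fix $j\in\mathcal J$. Since $Z$ is upper triangular, $u_1$ is supported on the first $j$ coordinates. Let $C_j$ be its conditional covariance there, and let $N_j$ be the leading $j\times j$ block of $N$. The leading block $Z_j$ of $Z$ satisfies $Z_jZ_j^*=N_j^{-1}$. Therefore

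$$C_j\preceq N_j^{-1}\preceq I,\qquad -\ln\det C_j=\ln\det N_j+\ln(j^j/j!)\le\ln\det N_j+j.$$

Let $\mathbb Q$ be the law under which $(g,z_0)$ is not conditioned on $\Omega$, $u_0$ is as before, and $u_1$ is an independent standard Gaussian vector on the first $j$ coordinates. By the chain rule, concavity of $\ln\det$, and (9),

$$\mathrm{KL}(\mathbb P_j\|\mathbb Q)\le\ln2+E\{\operatorname{Tr}C_j-j-\ln\det C_j\}\le(1+2\ln2)j.$$

Under $\mathbb Q$, we have $\Gamma=\operatorname{diag}(I_j/3,0)$. Lemma 4 with $B=\operatorname{diag}(99I_j,0)$ yields

$$99\,E_j\sum_{i\le j}|\hat g_i-g_i|^2\ge(\ln34-1-2\ln2)j\ge j.$$

Since the $q_i$ are nonincreasing,

$$\sum_{j\in\mathcal J}E_jL\ge\frac1{99}\sum_{j\in\mathcal J}jq_j\ge\frac1{99}\sum_{i\le\min(m,24K)}q_i. \tag{11}$$

*4) The Remaining Mode:* We claim that

$$E_\infty L\ge\frac{\ln2}4\sum_{i>24K}q_i. \tag{12}$$

We may assume that $m>24K$ and $\tau=q_{24K}>0$, since otherwise the right side is zero.

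Append $\ell$ to $V$. Now let $\mathbb Q$ leave $(g,z_0)$ unconditioned and draw the $\ell_k$ independently of it and of one another, with $\mathbb Q(\ell_k=l)=2^{-l-1}$. Given $\ell$, draw $u_0$ and $u_1$ as under $\mathbb P_\infty$. Then

$$\mathrm{KL}(\mathbb P_\infty\|\mathbb Q)\le\ln2+\sum_k(E\ell_k+1)\ln2\le6K\ln2.$$

Under $\mathbb Q$, we have $\Gamma=(2I+N)^{-1}$. By (9) and operator convexity, $E_\infty\Gamma\succeq I/4$.

Take $B=\operatorname{diag}(\min(1,q_i/\tau))$. The eigenvalues of $\Gamma B$ lie in $[0,1]$, so $\ln\det(I+\Gamma B)\ge(\ln2)\operatorname{Tr}(\Gamma B)$. Lemma 4 gives

$$E_\infty L\ge\tau(\ln2)\big(\tfrac14\operatorname{Tr}B-6K\big).$$

Since $\operatorname{Tr}B=24K+\sum_{i>24K}q_i/\tau$, this is (12).

Combining (3) and (10)–(12), we conclude that

$$\mathcal R_{\rm lin}\le1188\Lambda\,\mathcal R_{\rm ind}\le4800(\ln K+5)\,\mathcal R_{\rm ind}. \tag{13}$$

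### B. Special Cases

*1) Diagonal Models:* Suppose that, in suitable orthonormal bases, $T$, $C_w$, and the rectangular matrix $M$ are diagonal and the entries of $H$ are uncorrelated. Let $\mu_i$ and $c_i$ be the diagonal entries of $M$ and $C_w$, and let $\sigma_{ij}^2$ be the variance of $[H]_{ij}$.

For diagonal $G$, the function $f(G,X)$ depends only on the diagonal $\pi$ of $X$. The minimax theorem, applied to diagonal $G$, thus gives $\pi_i\ge0$ with $\sum_i[T]_{ii}\pi_i=U^2$ and

$$\mathcal R_{\rm lin}\le\sum_{i=1}^m\frac{\pi_i}{1+\gamma_i},\qquad \gamma_i=\frac{|\mu_i|^2\pi_i}{c_i+d_i},\qquad d_i=\sum_j\sigma_{ij}^2\pi_j. \tag{14}$$

Here $\gamma_i=0$ for $i>n$.

Let the $x_i$ be independent, with modulus $\sqrt{\pi_i}$ and uniform phase. Then $x\in\mathcal U$ and $\Phi(xx^*)=\operatorname{diag}(d_i)$. For each $i$ with $\gamma_i>0$, draw independent real two-point variables

$$\alpha_i=\pm\sqrt{1+\frac{d_i}{|\mu_i|^2\pi_i}},\qquad\beta_i=\pm\sqrt{\frac{c_i}{|\mu_i|^2\pi_i}},$$

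with probabilities chosen so that $E\alpha_i=1$ and $E\beta_i=0$. Set $[e_1]_i=\mu_ix_i(\alpha_i-1)$ and $[e_0]_i=\sqrt{-1}\,\mu_ix_i\beta_i$, and set all other entries to zero. Given $x$, these vectors satisfy part 2) of Lemma 1.

For $\gamma_i>0$, we observe $y_i=\mu_ix_i\chi_i$, where $\chi_i=\alpha_i+\sqrt{-1}\,\beta_i$ has mean one and constant squared modulus $1+1/\gamma_i$. Because the phase of $x_i$ is uniform, $y_i$ is independent of $\chi_i$. Hence

$$E\{x_i\mid y\}=\frac{y_i}{\mu_i}E\{1/\chi_i\}=\frac{y_i}{\mu_i(1+1/\gamma_i)}.$$

The Bayes MSE of $x_i$ is therefore $\pi_i/(1+\gamma_i)$. The same formula holds when $\gamma_i=0$. By (14), $\mathcal R_{\rm ind}=\mathcal R_{\rm lin}$.

*2) One Parameter:* Let $m=1$, so that $\mathcal R_{\rm lin}=\Pi/(1+\Pi J)$. Draw $x$ with modulus $\sqrt\Pi$ and uniform phase. If $M\ne0$, let $e=Mx(\chi-1)$, where $\chi=\pm\sqrt{1+1/(\Pi J)}$ is independent of $x$ and has mean one. If $M=0$, let $e=0$. Since $MM^*/J\preceq\Sigma(\Pi)$ for $M\ne0$, part 1) of Lemma 1 applies. The preceding Bayes calculation gives $\mathcal R_{\rm unc}=\mathcal R_{\rm lin}$.

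*3) Two Parameters:* Let $m=2$, with $\Phi$ arbitrary. We use a two-point argument of Le Cam's type. Put $p=[P]_{11}$, and let $v$ be the first column of $A$ divided by $\sqrt p$. Then

$$\|v\|^2=q_1/p,\qquad\tau:=v^*Jv=(1-p)/p.$$

The vector $v$ is the image of a unit vector under $\Pi^{1/2}$, so $\Pi=vv^*+zz^*$ for some $z$. Choose the phase of $z$ so that $\operatorname{Re}(z^*Tv)=0$. Then $x_\pm=z\pm v$ lie in $\mathcal U$, and the matrices $\Sigma_\pm=\Sigma(x_\pm x_\pm^*)$ sum to $2\Sigma(\Pi)$. The vectors $c_\pm=\mp\Sigma_\pm\Sigma(\Pi)^{-1}Mv$ consequently satisfy

$$Mx_++c_+=Mx_-+c_-,\qquad c_\pm^*\Sigma_\pm^{-1}c_\pm\le2\tau.$$

At $x_\pm$, let $e=c_\pm$ with probability $1/(1+2\tau)$, and $e=-c_\pm/(2\tau)$ otherwise. If $\tau=0$, this means $e=0$. The perturbation has zero mean and covariance at most $\Sigma_\pm$. Both parameters produce the same observation with probability at least $1/(1+2\tau)$. Lemma 1 gives

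$$\mathcal R_{\rm unc}\ge\frac{\|v\|^2}{1+2\tau}=\frac{q_1}{2-p}\ge\frac{\mathcal R_{\rm lin}}4.$$

### C. Summary of the Optimality Guarantees

The following theorem collects the results of Sections III and IV.

**Theorem 1 (Optimality Among All Estimators):** In the complex model of Section II-A, the worst-case MSE $\mathcal R_{\rm lin}$ of the SDP estimator has the following properties.

1. If the covariance of $H$ is separable with $K$ terms, then, for all $m,n,M,T,U$, and $C_w$,
$$\mathcal R_{\rm lin}\le\big(1+\kappa_K^{1/3}\big)^3\,\mathcal R_{\rm unc},\qquad \mathcal R_{\rm lin}\le4800(\ln K+5)\,\mathcal R_{\rm ind}.$$
Here $\kappa_1=\kappa_2=1$, and $\kappa_K$ is given by (5) for $K\ge3$. The first factor is 8 for $K\le2$ and $(1+o(1))\ln K$ as $K\to\infty$.
2. If, in some orthonormal bases, $T$, $C_w$, and $M$ are diagonal and the entries of $H$ are uncorrelated, then $\mathcal R_{\rm lin}=\mathcal R_{\rm unc}=\mathcal R_{\rm ind}$.
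3. For every covariance of $H$, $\mathcal R_{\rm lin}=\mathcal R_{\rm unc}$ if $m=1$, and $\mathcal R_{\rm lin}\le4\mathcal R_{\rm unc}$ if $m=2$.

For example, let $T=I$ and $C_w=\sigma_w^2I$, and let the entries of $H$ be uncorrelated with common variance $\sigma_h^2$. Part 2) applies in the singular bases of $M$. Thus, for $M$ of full column rank, the estimator

$$\hat x=\frac{U^2}{U^2+(\sigma_w^2+\sigma_h^2U^2)\operatorname{Tr}((M^*M)^{-1})}(M^*M)^{-1}M^*y$$

of [1] is exactly minimax among all measurable estimators, under the independence assumption made there.

## V. A NONLINEAR ESTIMATOR AND EXAMPLES

We now show that neither the logarithm nor the separability assumption can be removed from part 1) of Theorem 1.

### A. A Two-Step Estimator

Let $x=(a,b)\in\mathbb C^d\times\mathbb C$, $T=I$, $U=1$, and $C_w=\epsilon^2I$. Consider the model

$$y_0=a+w_0,\qquad y_1=bh+\Delta a+w_1, \tag{15}$$

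where $h\ne0$ is known and $\Delta$ is a zero-mean random matrix. Write $\Psi(X)=E\{\Delta X\Delta^*\}$, and assume that $\Psi(I)=I$.

In (2), take $\Pi=\operatorname{diag}((1-\beta)I/d,\beta)$ with $0<\beta<1$. The matrix $J$ is block diagonal, and the last diagonal term in the trace is at least $(1/\beta+d\|h\|^2/(1-\beta))^{-1}$. Optimizing over $\beta$ gives, for every $\epsilon>0$,

$$\mathcal R_{\rm lin}\ge\big(1+\sqrt d\,\|h\|\big)^{-2}. \tag{16}$$

A nonlinear estimator can use $y_0$ to choose the weights applied to $y_1$. This is the familiar idea of least squares with estimated weights; see [10] for its use with quadratic variance functions. For fixed $\nu>0$, define

$$\gamma_\nu(a)=h^*(\Psi(aa^*)+\nu I)^{-1}h,\qquad g_\nu(a)=\frac{(\Psi(aa^*)+\nu I)^{-1}h}{\gamma_\nu(a)}.$$

Let $\delta_\nu(y)=(y_0,\hat b)$, where $\hat b$ is the projection of $g_\nu(y_0)^*y_1$ onto the unit disk.

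Let $c$ bound both the norm and the Lipschitz constant of the smooth map $g_\nu$ on the ball of radius two. Since $g_\nu^*h=1$, on the event $\|w_0\|^2\le\epsilon\le1$ we have

$$|\hat b-b|\le|g_\nu(a)^*\Delta a|+c\sqrt\epsilon\,\|\Delta a\|+c\|w_1\|.$$

The first term has second moment at most $1/\gamma_\nu(a)$. The other two tend to zero in mean square, uniformly in $x$ and in the law. The complementary event has probability at most $d\epsilon$, and $|\hat b-b|\le2$ always. Finally, $E\|y_0-a\|^2=d\epsilon^2$. Hence

$$\limsup_{\epsilon\to0}r_{\rm unc}(\delta_\nu)\le\max_{\|a\|\le1}\frac1{\gamma_\nu(a)}. \tag{17}$$

### B. A Separable Example

Let $h\in\mathbb C^K$ be the all-ones vector. Let the $k$th row of $\Delta$ be $\xi_ks_k^*$, where $\|s_k\|=1$ and the $\xi_k$ are uncorrelated, with zero mean and unit variance. The covariance of $H$ is separable with $K$ terms, $\Psi(I)=I$, and

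$$\gamma_\nu(a)=\sum_{k=1}^K\frac1{|s_k^*a|^2+\nu}.$$

Fix $d\ge2$ and $0<\theta<1$, and put $\nu=(\ln K)/K$. We find suitable deterministic $s_k$ by drawing them independently and uniformly from the unit sphere. For a fixed unit vector $a$, the summands lie in $[0,1/\nu]$ and have mean

$$\mu=\int_0^1\frac{(d-1)(1-u)^{d-2}}{u+\nu}\,du=(d-1+o(1))\ln K.$$

The Chernoff bound gives

$$\Pr\big(\gamma_\nu(a)<(1-\theta)K\mu\big)\le\exp(-\theta^2K\mu\nu/2),$$

which decays faster than every power of $K$. The sphere has a $\theta\nu/2$-net with at most $(1+4/(\theta\nu))^{2d}$ points. For large $K$, some choice of the $s_k$ therefore has $\gamma_\nu\ge(1-\theta)K\mu$ on the whole net.

Moving a unit vector $a$ to its nearest net point changes each $|s_k^*a|^2$ by at most $\theta\nu$. Thus $\gamma_\nu\ge K\mu(1-\theta)/(1+\theta)$ on the sphere, and hence on the ball. By (16) and (17),

$$\liminf_{\epsilon\to0}\frac{\mathcal R_{\rm lin}}{r_{\rm unc}(\delta_\nu)}\ge\frac{1-\theta}{1+\theta}\Big(1-\frac1d-o(1)\Big)\ln K. \tag{18}$$

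After letting $K\to\infty$, we may take $\theta$ arbitrarily small and $d$ arbitrarily large.

### C. A Nonseparable Example

Let $d=2$, $h=(1,0,0,1)^T$, and $\Delta=\begin{bmatrix}\xi_1I_2\\ \xi_2I_2\end{bmatrix}$, with $\xi_1,\xi_2$ as above. Then $\Psi(X)=I_2\otimes X$, and (16) gives $\mathcal R_{\rm lin}\ge1/9$. On the other hand, $aa^*$ is singular, so

$$\gamma_\nu(a)=\operatorname{Tr}\big((aa^*+\nu I)^{-1}\big)\ge1/\nu.$$

Since $\nu>0$ is arbitrary, (17) shows that $\mathcal R_{\rm unc}\to0$ as $\epsilon\to0$.

Together with Theorem 1 and the inequality $\mathcal R_{\rm ind}\le\mathcal R_{\rm unc}$, the two examples prove the following result.

**Theorem 2 (Largest Gain From Nonlinear Estimation):** Let $\rho_{\rm unc}(K)$ and $\rho_{\rm ind}(K)$ be the suprema of $\mathcal R_{\rm lin}/\mathcal R_{\rm unc}$ and $\mathcal R_{\rm lin}/\mathcal R_{\rm ind}$ over all complex models of Section II-A, of any dimensions, whose covariance is separable with $K$ terms. As $K\to\infty$,

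$$\rho_{\rm unc}(K)=(1+o(1))\ln K,\qquad(1-o(1))\ln K\le\rho_{\rm ind}(K)\le4800(\ln K+5).$$

Without separability, there are models with $m=3$ and $n=6$ in which $\mathcal R_{\rm lin}\ge1/9$ while $\mathcal R_{\rm unc}$ and $\mathcal R_{\rm ind}$ are arbitrarily small. For $\mathcal R_{\rm unc}$, three is the smallest number of parameters for which the gain is unbounded.

## VI. CONCLUSION

We compared the SDP estimator of [1] with all estimators that use the same second-order information. It is exactly minimax in diagonal models with uncorrelated matrix entries. For separable covariances, its largest loss is logarithmic in the number of terms, and for general covariances its loss can be unbounded.

These guarantees concern the worst distribution with the given moments. They do not limit what can be gained when the distribution of $H$ is known. We determined the leading constant of the logarithm for uncorrelated $H$ and $w$. Under independence, the constant in (13) is large and has not been optimized, and its best value remains open.
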